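# NAPO: Noisy-Anchor Policy Optimization and the Price of Leaving the Data Support

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning (RL) often has to act slightly outside its data, using a model that is only approximately right. In a Euclidean state space, one expects such errors to grow at the Lipschitz constant $K$ of the dynamics, and therefore to be harmless when the dynamics contract. We show that under partial coverage the worst-case rate also depends on the dimension.

We consider finite-horizon problems in $\mathbb R^d$ with known Lipschitz rewards, dynamics that are $K$-Lipschitz in $\infty$-Wasserstein distance, and a finite class containing a model that is uniformly $\epsilon$-accurate in that distance. We give an algorithm, Noisy-Anchor Policy Optimization (NAPO), that competes with every policy within transport distance $\varrho$ of the data and needs no uncertainty oracle. We also prove a lower bound for all algorithms. Suppose that the horizon $H\ge3$ is fixed, $K\le1$, there are at most $e^{dH}$ models and $n\ge256$ samples per step, and $K\sqrt{d/\log n}$ exceeds a constant depending on $H$. Then the minimax regret is

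$$\Theta_H\Big(\min\Big\{1,\ \big(K\sqrt{d/\log n}\big)^{H-2}(\varrho+\epsilon/K)\Big\}\Big),$$

up to an additive $O_H(\sqrt d\,n^{-1/4})$. The guarantee for NAPO holds for all $K$ and $H$. Under single-policy coverage, it gives polynomial sample complexity for any realizable simulator that is Lipschitz in its state and in finitely many bounded parameters, even without transition densities. Our results are statistical, and we do not claim computational efficiency.

## 1 Introduction

Offline RL promises to turn logged experience into policies without further interaction. In continuous control, the log rarely contains exactly the states that a good policy visits. The task may have changed, or the system may start from a slightly different position. The dynamics model is also imperfect: it predicts a next state near the true one, and its error in total variation may well be one.

Yu et al. [1] asked whether an offline learner can generalize beyond its data, and how it should weigh the gain of doing so against the risk. Their algorithm, MOPO, subtracts an estimate of the model error from the reward. Their analysis allows this error to be measured in total variation or in Wasserstein distance. In both cases it assumes an *admissible error estimator*, an oracle that bounds the model error at every state and action.

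The total variation case is now well understood. With a realizable model class, the oracle can be removed when the data cover the comparator policy [4, 5]. The Wasserstein case is the one that can express being *near* the data, and it has lacked such a theory. The original analysis also needs every policy to have a Lipschitz value function. In finite-horizon problems this condition is degenerate: changing a policy at one state and one step cannot change a continuous value function, so all actions must be equally good. Our question is therefore: **what does it cost to move a given distance away from the data, when the learner has only the data and a model class?**

The usual calculation suggests that an error is multiplied by $K$ at each step [6]. This is correct when an admissible estimator is supplied (Proposition 4.1). Without one, a new effect appears. A learner that has been displaced from the data cannot tell the displacement from the process noise. The displacement may point toward a region that the data almost never visit. To avoid that region, the learner must correct in all $d$ directions, and the correction causes a larger displacement at the next step.

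Our main contribution is to determine the size of this effect, for known Lipschitz rewards and dynamics that are Lipschitz in $\infty$-Wasserstein distance.

- **Upper bound (Theorem 4.5).** For any finite class with a uniformly accurate member, NAPO competes with all policies at once. It pays a statistical term, plus terms linear in the model error and in the policy's transport distance from the data.
- **Lower bound (Theorem 5.1).** When $K\le1$ and $K^2d$ is large compared with $\log(nH)$, every learner amplifies both errors by order $K\sqrt{d/\log(nH)}$ per step on some problem, until its regret is a constant. For leaving the support, this holds with an exactly realizable class of Gaussian models.

For a fixed horizon, the two amplification factors agree up to a constant (Corollary 5.2). For growing $H\le n$, the per-step rates differ by a factor $O(\sqrt H)$, which we do not close.

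## 2 Related Work

**Model-based offline RL.** MOPO [1], MOReL [2] and pessimistic value iteration [3] rely on pointwise uncertainty estimates. Uehara and Sun [4] remove them by planning against a version space, and Wang et al. [5] obtain horizon-free rates for this approach. These results assume realizability and measure error in total variation or Hellinger distance. Their bounds for general infinite classes use bracketing numbers of densities. We allow geometric misspecification, singular transitions, and comparators whose occupancy is singular with respect to the data.

**Wasserstein model error.** Asadi et al. [6] and Zhou et al. [7] bound the loss of value by a uniform Wasserstein error. Dann et al. [8] use the average error on the data, assuming coverage and Lipschitz values for every policy considered. In our setting the data need only be near one comparator, and the plausible models may disagree arbitrarily elsewhere.

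**Error amplification.** With $d$ linear features, misspecification can be amplified by about $\sqrt d$ [9], and errors in offline evaluation can grow geometrically [10]. Those results concern value features rather than a class of dynamics. Simchowitz et al. [11] prove exponential compounding in deterministic imitation problems. Their bounds cover restricted policy classes in stable systems, and all learners in unstable systems. We identify the compounding rate for all learners in stochastic systems, including contracting ones.

**Tools.** Block et al. [12] add noise to observations at execution time to obtain continuity in total variation for behavior cloning. This is the closest precedent for our noise injection. Acting as if at a nearby state, selected through an envelope of a value function, is the aiming idea of Clarke et al. [13]. From differential privacy we take the conversion of bounded shifts into Rényi divergence [14], the use of noise to keep rare events rare under adaptivity [15], and the fingerprinting argument [16]. Our model selection is a Scheffé tournament [17] with robust tests based on Strassen's theorem [18, 19]. Alternating a planner with exponential weights follows Syed and Schapire [20].

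## 3 Preliminaries

We consider an MDP with horizon $H$, states in $\mathbb R^d$ with Euclidean norm $|\cdot|$, and a standard Borel action space $\mathcal A$. It has initial distribution $\mu_0$, rewards $r_h(s,a)\in[0,1]$ for $h\le H$, and dynamics $T_h(s,a)$ for $h<H$. Policies may be randomized and history-dependent. We write $\eta(\pi)$ for the expected total reward of $\pi$, and $\rho_h^\pi$ for the law of $(s_h,a_h)$.

For pairs $x=(s,a)$ and $x'=(s',a')$, let $\operatorname{dist}(x,x')=|s-s'|+d_{\mathcal A}(a,a')$. The measurable metric $d_{\mathcal A}$ may be infinite between distinct actions, in which case nothing is assumed about the dependence on actions. We write $W_\infty(P,Q)\le t$ if $P$ and $Q$ have a coupling whose two components are almost surely within distance $t$.

**Assumption 3.1.** For some $K>0$ and all $h,x,x'$,
$$|r_h(x)-r_h(x')|\le\operatorname{dist}(x,x'),\qquad W_\infty(T_h(x),T_h(x'))\le K\operatorname{dist}(x,x').$$

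For example, the second condition holds if $s'=f_h(x,w)$ with independent noise $w$, where each $f_h(\cdot,w)$ is $K$-Lipschitz. Policies need not be continuous.

**Assumption 3.2.** A class $\mathcal M$ of $N$ dynamics models contains some $M^\circ$ with $W_\infty(M^\circ_h(x),T_h(x))\le\epsilon$ for all $h,x$.

The learner knows $r,\mu_0,\mathcal M,K$ and $\epsilon\ge0$. For each $h<H$, it receives $n\ge2$ independent transitions $(x,s')$ with $x\sim\mu_h$ and $s'\sim T_h(x)$. The behavioral distributions $\mu_h$, $h\ge1$, are unknown. Samples at different steps may be dependent, so $n$ logged trajectories qualify.

For $C\ge1$, we measure how far a policy leaves the data by
$$\operatorname{gap}_h^C(\pi)=\inf\big\{\mathbb E\operatorname{dist}(x,x'):\ x\sim\rho_h^\pi,\ \operatorname{Law}(x')\le C\mu_h\big\}.$$
This is zero under the usual single-policy coverage condition $\rho_h^\pi\le C\mu_h$. For $C=1$, it is the 1-Wasserstein distance $W_1(\rho_h^\pi,\mu_h)$.

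## 4 NAPO: Noisy-Anchor Policy Optimization

Our policies choose a nearby state–action pair at which the model is trusted, called the *anchor*, and play its action. We first examine this idea with an admissible estimator, and then describe what the data provide in its place (Section 4.1). We next make anchors safe by adding noise (Section 4.2), and apply the result to parametric simulators (Section 4.3). Appendix B contains the proofs.

### 4.1 Measuring model error, with and without an oracle

Let $L_H^0=1$ and $L_h^0=1+KL_{h+1}^0$.

**Proposition 4.1.** *Under Assumption 3.1, suppose the learner is given $\widehat T$ and $u$ such that $W_1(\widehat T_h(x),T_h(x))\le u_h(x)$ everywhere. For any $\iota>0$, it can find a policy $\hat\pi$ such that, for all $\pi$ and $C\ge1$,*
$$\eta(\hat\pi)\ge\eta(\pi)-2\sum_{h<H}\Big(CL_{h+1}^0\,\mathbb E_{\mu_h}u_h+L_h^0\operatorname{gap}_h^C(\pi)\Big)-\iota.$$

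With an oracle, then, errors compound at rate $K$. The data supply only a bound on average disagreement. For distributions $P,Q$ on $\mathbb R^d$, define
$$e(P,Q)=\min_{X\sim P,\ Y\sim Q}\ \mathbb P(|X-Y|>2\epsilon),$$
where the minimum is over couplings. Fix $\delta\in(0,1)$ and put $\Lambda=\ln(2HN^2/\delta)$.

**Lemma 4.2 (Ensemble lemma).** *Under Assumption 3.2, the learner can select $\mathcal V\subseteq\mathcal M$ so that, with probability at least $1-\delta$, we have $M^\circ\in\mathcal V$ and*
$$\mathbb E_{x\sim\mu_h}\,e(M_h(x),M'_h(x))^2\le16\Lambda/n\qquad\text{for all }M,M'\in\mathcal V,\ h<H.$$

Choose any $\widehat T\in\mathcal V$. Let $e_h^M(x)=e(M_h(x),\widehat T_h(x))$ for $h<H$, and let $e_H^M=0$. A probability vector $p$ on $\mathcal V$ defines the penalty
$$u_h(x)=\sum_{M\in\mathcal V}p(M)\,e_h^M(x).$$

This penalty need not be admissible. We will choose $p$ so that it accounts for the error of $\widehat T$ on average along simulated rollouts. The difficulty is that small displacements in the real system could steer the anchors toward places that these rollouts rarely visit.

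### 4.2 Policy optimization with noisy anchors

To prevent such steering, the policy sees the state only through a noisy copy $y$. It also carries a high-probability bound $b$ on $|y-s|$. The noise at the next step is proportional to the displacement that the current anchor could cause.

Fix a parameter $B\in[2,n]$ and set
$$\lambda=B^2H,\qquad\kappa=\frac{\sqrt{3H\ln n}}{\ln B},\qquad\zeta=\sqrt d+\sqrt{2\ln(nH)},\qquad G=\kappa\zeta.$$
Let $(\kappa_h,G_h)=(\kappa,G)$ for $h\le H-2$. The last transition needs no noise, so let $\kappa_{H-1}=G_{H-1}=0$. Define
$$L_H=1,\qquad J_h=(1+2G_h)L_{h+1},\qquad L_h=1+KJ_h\quad(h<H).\tag{1}$$

Given $p$, we solve the following dynamic program. For $D\ge0$, put $\Delta=KD+3\epsilon$. Let $Q_H(x,D)=r_H(x)-D$ and, for $h<H$,
$$Q_h(x,D)=r_h(x)-\lambda u_h(x)-D-L_{h+1}\Delta+\mathbb E\,V_{h+1}(\hat s+\kappa_h\Delta Z,\ G_h\Delta),\tag{2}$$
where $\hat s\sim\widehat T_h(x)$ and $Z\sim\mathcal N(0,I_d)$ are independent. For $h\le H$, let
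$$V_h(y,b)=\max\Big\{0,\ \sup_{x=(z,a)}Q_h\big(x,\ b+|y-z|\big)\Big\}.\tag{3}$$
The penalized return is $\tilde\eta_p=\mathbb E_{s\sim\mu_0}V_1(s,0)$.

The policy $\pi_p$ starts from $(y_1,b_1)=(s_1,0)$. If $V_h(y_h,b_h)=0$, it *stops* and plays a fixed action for the rest of the episode. Otherwise it takes an anchor $x_h=(z_h,a_h)$ that maximizes (3), and plays $a_h$. After observing $s_{h+1}$, it draws fresh Gaussian noise $Z_h$ and sets
$$D_h=b_h+|y_h-z_h|,\quad\Delta_h=KD_h+3\epsilon,\quad y_{h+1}=s_{h+1}+\kappa_h\Delta_hZ_h,\quad b_{h+1}=G_h\Delta_h.\tag{4}$$
Appendix A explains how to proceed if the supremum is not attained.

A *model rollout* is the same process, with $s_{h+1}$ replaced by a sample from $\widehat T_h(x_h)$. Write $\widehat{\mathbb E}$ for its expectation, and define
$$\ell_p(M)=\widehat{\mathbb E}\sum_he_h^M(x_h),\qquad\bar\ell_p=\sum_Mp(M)\ell_p(M)=\widehat{\mathbb E}\sum_hu_h(x_h).$$
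Sums over anchors always run over the steps before stopping. These quantities lie in $[0,H]$ and do not involve the true dynamics.

> **Algorithm 1: Noisy-Anchor Policy Optimization (NAPO)**
>
> 1. Form $\mathcal V$ by Lemma 4.2 and choose $\widehat T\in\mathcal V$. If $\mathcal V$ is empty, return any policy.
> 2. Let $p_1$ be uniform on $\mathcal V$.
> 3. For $j=1,\dots,n$, solve (2)–(3) with $p=p_j$, and set
> $$p_{j+1}(M)\propto p_j(M)\exp\Big(\sqrt{8\ln N/n}\ \ell_{p_j}(M)/H\Big).$$
> 4. Return the policy $\hat\pi$ that draws $j$ uniformly at the start of the episode and follows $\pi_{p_j}$.

**Guarantees for NAPO.** The next two lemmas hold under Assumptions 3.1 and 3.2, on the event of Lemma 4.2, for every $p$. The first says that the penalized return is large if some good policy stays near the data.

**Lemma 4.3 (Gain lemma).** *For all $\pi$ and $C\ge1$,*
$$\tilde\eta_p\ge\eta(\pi)-5B^2H^2\sqrt{C\Lambda/n}-\sum_{h<H}\big(2L_h\operatorname{gap}_h^C(\pi)+6J_h\epsilon\big).$$

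The second takes the place of admissibility. It bounds the real return using only quantities from model rollouts.

**Lemma 4.4 (Risk lemma).** $\quad\eta(\pi_p)\ge\tilde\eta_p-BH\big(\ell_p(M^\circ)-\bar\ell_p\big)-3BH^2/n.$

Exponential weights makes the middle term small on average, which gives our main upper bound.

**Theorem 4.5.** *Under Assumptions 3.1 and 3.2, with probability at least $1-\delta$, NAPO satisfies, simultaneously for all policies $\pi$ and all $C\ge1$,*
$$\eta(\hat\pi)\ge\eta(\pi)-7B^2H^2\sqrt{\frac{C\ln(2HN^2/\delta)}n}-\sum_{h<H}\Big(2L_h\operatorname{gap}_h^C(\pi)+6J_h\epsilon\Big).$$

**Interpretation:** A comparator can differ from the data by reweighting it, measured by $C$, or by moving away from it, measured by the gap. NAPO obtains the best division between the two without knowing $C$ or $\pi$. With $B=2$, $\epsilon=0$ and zero gap, the bound has the same order as that of [4].

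By (1), distances compound at rate $K(1+2G)$. If this rate is at most one, then $L_h\le H$ and $J_h\le(1+2G)H$. For $B=2$, this requires $K\lesssim(dH)^{-1/2}$, up to logarithms. Taking $B=n^{1/8}$ slows the statistical rate to $n^{-1/4}$, but reduces $G$ to $O(\sqrt{dH/\log n})$ when $d\ge\log(nH)$.

### 4.3 Parametric simulators

The statistical term of Theorem 4.5 is not multiplied by $L_h$. Exponential amplification therefore only requires an exponentially fine net of models, whose log-cardinality is polynomial.

**Corollary 4.6.** *Let the rewards be known and 1-Lipschitz in the state. Suppose $s_{h+1}=f_h(\vartheta,s_h,a_h,w_h)$, where $f_h$ and the laws of the independent noises $w_h$ are known, and $\vartheta$ is an unknown point in the unit ball of $\mathbb R^m$. Suppose $f_h$ is $K$-Lipschitz in $s$ and $K'$-Lipschitz in $\vartheta$, uniformly in its other arguments, with $K,K'\ge1$. Then NAPO on a net of parameters satisfies, with probability at least $1-\delta$,*
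$$\eta(\pi)-\eta(\hat\pi)=O\left(H^2\sqrt{\frac{C\,\big(mH\log(KK'dHn)+\log(1/\delta)\big)}n}\right)$$
*for every $\pi$ and $C$ such that $\rho_h^\pi\le C\mu_h$ for all $h<H$.*

The system may be unstable, deterministic, or driven by degenerate noise. The bound does not depend on the size of the action space or on the complexity of the comparator.

## 5 Limits of Generalization

We now address three questions. (1) Must every algorithm pay for the dimension? (2) Is the rate of NAPO the right one? (3) How much does an admissible estimator help?

### 5.1 A tracking task

To answer question (1), define
$$k=d-1,\qquad t=\sqrt{2\ln(32nH)},\qquad g=\frac{\sqrt k}{96t}.$$

**Theorem 5.1.** *Let $H\ge3$, $g\ge9$ and $Kg\ge1$. For every learner and all $\varrho,\epsilon>0$, there are problems of each of the following two kinds. Both satisfy Assumption 3.1, have $\ln N\le dH$, and have data consisting of $n$ trajectories of a behavior policy $\pi^{\mathrm B}$.*

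*(a) Leaving the support. The class is exactly realizable, and deployment starts within distance $\varrho$ of the logged initial state. Some policy $\pi$ has $\operatorname{gap}_h^1(\pi)\le K^{h-1}\varrho$ for all $h<H$, and*
$$\eta(\pi)-\mathbb E\,\eta(\hat\pi)\ge\tfrac14\min\{1,(Kg)^{H-2}\varrho\}.$$

*(b) Model error. Assumption 3.2 holds, the logged trajectories start from $\mu_0$, and*
$$\eta(\pi^{\mathrm B})-\mathbb E\,\eta(\hat\pi)\ge\tfrac14\min\{1,(Kg)^{H-2}\epsilon/K\}.$$

Both parts use the same environment. Given an initial scale $\omega_2>0$, put
$$\omega_h=(Kg)^{h-2}\omega_2\quad(2\le h<H),\qquad\omega_H=0,\qquad\tau_h=\frac{\omega_h}{8t},\qquad\Gamma=g\,\omega_{H-1}.$$
A state is $s=(v,q)\in\mathbb R^k\times\mathbb R$, where $q$ records damage. An action is $a\in\mathbb R^k$. The rewards ask the agent to track $v$ and to avoid damage:
$$r_1=1,\qquad r_h(s,a)=\max\{0,\ 1-|s-(\tau_ha,0)|\}\quad(h\ge2).$$

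The unknown parameters are unit vectors $\theta_2,\dots,\theta_{H-1}\in\{\pm k^{-1/2}\}^k$, and we put $\theta_H=0$. Let $Z_h\sim\mathcal N(0,I_k)$ be independent. For $2\le h<H$, the dynamics are
$$
\begin{aligned}
v_{h+1}&=\min\{K|v_h-\tau_ha_h|,\ \omega_{h+1}\}\,\theta_{h+1}+\tau_{h+1}Z_{h+1},\\
q_{h+1}&=\Gamma\min\{1,\ (\langle\theta_h,a_h\rangle-t)_+\}.
\end{aligned}\tag{5}
$$
The first transition is
$$v_2=\omega_2\,\phi(s_1,a_1)\,\theta_2+\tau_2Z_2,\qquad q_2=0,\tag{6}$$
where $\phi$ takes values in $[0,1]$, vanishes on the data, and is specified in Appendix B.7. For $2\le h<H$, the behavior policy is the linear feedback $a_h=v_h/\tau_h$. The noise levels vary with the step, and this feedback has high gain.

The behavior policy tracks perfectly, so its data reveal almost nothing about $\theta$. A learner displaced by $\omega_h\theta_h$ faces a choice. If it tracks the state, its action has a large component along $\theta_h$ and causes damage. To remove that component without knowing its direction, it must accept a tracking error of $g\omega_h$. That error displaces the next state by $Kg\omega_h$.

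For $K\le1$, it follows that a horizon of order $\log(1/\varrho)$ turns a shift of size $\varrho$ into constant regret, unless $\log(nH)=\Omega(K^2d)$.

### 5.2 The minimax rate

To answer question (2), consider all problems that satisfy Assumptions 3.1 and 3.2 with $\ln N\le dH$. Let $\mathfrak R$ be the minimax expected regret over these problems, against policies with $\operatorname{gap}_h^1(\pi)\le\varrho$ for all $h<H$.

**Corollary 5.2.** *For each $H\ge3$ there are constants $c_H,C_H>0$ with the following property. Suppose $K\le1$, $n\ge256$ and $K\sqrt{d/\ln n}\ge C_H$. For $\varrho,\epsilon\ge0$, put*
$$A=\min\Big\{1,\ \big(K\sqrt{d/\ln n}\big)^{H-2}(\varrho+\epsilon/K)\Big\}.$$
*Then*
$$c_HA\le\mathfrak R\le C_H\big(A+\sqrt d\,n^{-1/4}\big).$$

Whenever $A\ge\sqrt d\,n^{-1/4}$, the dependence on $K,d,\log n,\varrho$ and $\epsilon$ is therefore exact.

To answer question (3), take the problems of Theorem 5.1(a) with $K\le1$. Let $\widehat T_h(x)$ be the law of $(\tau_{h+1}Z,0)$, and let an oracle supply the norm of the mean of $T_h(x)$ as $u_h(x)$. This estimator is admissible. On the data it is nonzero only when damage occurs, so $\mathbb E_{\mu_h}u_h\le1/(32nH)$. Proposition 4.1 then gives regret at most $2H^2\varrho+H/n$. On these problems, the oracle removes the entire exponential factor.

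## 6 Conclusion

We studied how far an offline learner can move from its data in a Lipschitz system. With a pointwise error oracle, distances compound at the Lipschitz constant $K$. With only a model class, they compound in the worst case at a rate of order $K\sqrt{d/\log n}$, in the fixed-horizon regime of Corollary 5.2. A disagreement penalty attains this rate when the policy adds noise in proportion to its own uncertainty about the state.

Several questions remain. For long horizons, our bounds locate the onset of exponential growth only between $K\approx(dH)^{-1/2}$ and $K\approx d^{-1/2}$, up to logarithms. Our upper bound uses $W_\infty$, and we do not know whether the same bound holds under the corresponding $W_1$ assumptions. Finally, NAPO enumerates the model class and solves a continuous dynamic program, so an efficient version will need more structure.

## Broader Impact

Stability and good fit on logged data are natural grounds for trusting an offline controller. Our lower bound shows that they do not suffice in the worst case. It does not show that typical physical systems behave this way. Our positive guarantees depend on assumptions that logged data alone cannot verify.

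# Appendix

## A Background on couplings and divergences

We use the following standard facts.

**(i) Strassen's theorem [18].** Write $A^t$ for the closed $t$-neighborhood of $A$. The minimum defining $e(P,Q)$ is attained, and
$$e(P,Q)=\sup_{A\text{ closed}}\{P(A)-Q(A^{2\epsilon})\}.$$
By approximation, the supremum may be restricted to finite unions of closed rational balls. We can therefore choose nearly optimal sets measurably. We also use the standard measurable choice of optimal couplings.

**(ii) Rényi moments.** For $\alpha>1$, the functional $I_\alpha(P,Q)=\int(dP/dQ)^\alpha\,dQ$ is jointly convex, and
$$I_\alpha\big(\mathcal N(z,\sigma^2I),\mathcal N(z',\sigma^2I)\big)=\exp\Big(\frac{\alpha(\alpha-1)|z-z'|^2}{2\sigma^2}\Big).$$
For two laws of a sequence, uniform bounds on $I_\alpha$ between their successive conditional laws multiply to give a bound between the joint laws.

**(iii) Gaussian tails.** If $Z\sim\mathcal N(0,I_d)$ and $|\theta|=1$, then both $\mathbb P(|Z|>\sqrt d+t)$ and $\mathbb P(\langle\theta,Z\rangle>t)$ are at most $e^{-t^2/2}$.

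**(iv) Exponential weights [21, Theorem 2.2].** For any sequence of gains $\ell_j:\mathcal V\to[0,H]$, the update in Algorithm 1 satisfies
$$\max_M\frac1n\sum_{j=1}^n\Big(\ell_j(M)-\sum_{M'}p_j(M')\ell_j(M')\Big)\le H\sqrt{\frac{\ln N}{2n}}.$$

**Maximizers.** We write the proofs, and state Lemma 4.4, for attained suprema. In general, use maximizers with an arbitrarily small slack $\iota>0$. The objectives are Lipschitz in $(y,b)$, uniformly over anchors, so these maximizers can be chosen constant on the cells of a countable Borel partition. This subtracts at most $H\iota$ from the return. The statements of Proposition 4.1 and Theorem 4.5 leave room for this loss.

## B Proofs

For a kernel $T_h$, write $T_hf(x)=\mathbb E_{s'\sim T_h(x)}f(s')$.

### B.1 Proof of Proposition 4.1

In this proof only, put $V_{H+1}=0$ and
$$\widehat\Phi_h=r_h-L_{h+1}^0u_h+\widehat T_hV_{h+1},\qquad V_h(s)=\max\Big\{0,\sup_{z,a}\big[\widehat\Phi_h(z,a)-L_h^0|s-z|\big]\Big\},$$
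with $\widehat\Phi_H=r_H$. The policy plays the action of a maximizer. Each $V_h$ is bounded and $L_h^0$-Lipschitz.

Let $\Phi_h=r_h+T_hV_{h+1}$, with $\Phi_H=r_H$. This function is nonnegative and $L_h^0$-Lipschitz. For $h<H$, admissibility gives
$$\Phi_h-2L_{h+1}^0u_h\le\widehat\Phi_h\le\Phi_h.$$
The chosen action therefore satisfies $\Phi_h(s,a)\ge V_h(s)$. Telescoping gives $\eta(\hat\pi)\ge\mathbb E_{\mu_0}V_1$.

Conversely, $V_H(s)\ge r_H(s,a)$ for every $a$. For $h<H$, any $(s,a)$ and any $x$,
$$V_h(s)\ge\Phi_h(s,a)-2L_{h+1}^0u_h(x)-2L_h^0\operatorname{dist}((s,a),x).$$
Average over a coupling from the definition of $\operatorname{gap}_h^C(\pi)$, under which $\mathbb Eu_h(x)\le C\,\mathbb E_{\mu_h}u_h$. Taking the infimum over couplings and telescoping along $\pi$ proves the claim. ∎

### B.2 Proof of Lemma 4.2

Consider a step $h$ and a pair $M,M'$, taken in a fixed order. Let $(x_i,s_i')$ be the data at that step, and put $e_i=e(M_h(x_i),M'_h(x_i))$. We test the pair only if $\sum_ie_i^2\ge8\Lambda$.

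By fact (i), choose closed sets $A_i$, depending only on $x_i$ and the pair, such that
$$\alpha_i:=M_h(x_i)(A_i),\qquad\alpha_i':=M'_h(x_i)(A_i^{2\epsilon})$$
satisfy $\alpha_i-\alpha_i'\ge e_i/2$. Compute
$$S=\sum_ie_i\Big(\mathbf 1\{s_i'\in A_i^\epsilon\}-\frac{\alpha_i+\alpha_i'}2\Big).$$
Discard $M'$ if $S>0$, and discard $M$ otherwise. Let $\mathcal V$ consist of the models that are never discarded.

Condition on the inputs $x_i$ at step $h$. If $M=M^\circ$, then $T_h(x_i)(A_i^\epsilon)\ge\alpha_i$, so $\mathbb ES\ge\frac14\sum_ie_i^2$. If $M'=M^\circ$, then $T_h(x_i)(A_i^\epsilon)\le\alpha_i'$, so $\mathbb ES\le-\frac14\sum_ie_i^2$. By Hoeffding's inequality, this test discards $M^\circ$ with probability at most $\exp(-\sum_ie_i^2/8)\le\exp(-\Lambda)$. There are at most $HN$ tests involving $M^\circ$, so it survives with probability at least $1-\delta/2$.

Suppose a pair has $\mathbb E_{\mu_h}e^2>16\Lambda/n$. By the multiplicative Chernoff bound, it is tested at step $h$ except with probability $\exp(-2\Lambda)$. A union bound shows that all such pairs are tested with probability at least $1-\delta/2$. The two members of a tested pair cannot both survive. ∎

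### B.3 Proof of Lemma 4.3

We first record two facts that are also used in B.4.

**Regularity.** We have $0\le V_h\le H-h+1$ and
$$|V_h(y,b)-V_h(y',b')|\le L_h(|y-y'|+|b-b'|).\tag{7}$$
Both claims follow by backward induction. For (7), the sum of the last two terms of (2) is Lipschitz in $\Delta\ge0$, with constant
$$L_{h+1}(1+\kappa_h\mathbb E|Z|+G_h)\le J_h.\tag{8}$$
Hence $Q_h(x,\cdot)$ is Lipschitz with constant $1+KJ_h=L_h$, and (3) gives (7). No regularity of $u$ or $\widehat T$ is needed.

**Coupling.** Write $e_h^\circ=e_h^{M^\circ}$. Glue together couplings of the consecutive laws $T_h(s,a)$, $T_h(x)$, $M_h^\circ(x)$ and $\widehat T_h(x)$. If $\operatorname{dist}((s,a),x)\le D$, this gives $s'\sim T_h(s,a)$ and $\hat s\sim\widehat T_h(x)$ with
$$\mathbb P\big(|s'-\hat s|>KD+3\epsilon\big)\le e_h^\circ(x).\tag{9}$$

Now fix $h<H$, a pair $(s,a)$, and an anchor $x=(z,a')$ at finite distance $D$ from it. Put $f=V_{h+1}(\cdot,0)$. Use (8) to compare the last two terms of (2) with their value at $\Delta=0$. This gives
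$$V_h(s,0)\ge Q_h(x,|s-z|)\ge r_h(x)-\lambda u_h(x)+\widehat T_hf(x)-L_hD-3J_h\epsilon.$$
By (7) and (9),
$$\widehat T_hf(x)\ge T_hf(s,a)-L_{h+1}(KD+3\epsilon)-He_h^\circ(x).$$
Also $r_h(x)\ge r_h(s,a)-D$. Since $1+KL_{h+1}\le L_h$ and $L_{h+1}\le J_h$, we obtain
$$V_h(s,0)\ge r_h(s,a)+T_hf(s,a)-\lambda u_h(x)-He_h^\circ(x)-2L_hD-6J_h\epsilon.\tag{10}$$

Average (10) over a coupling with $(s,a)\sim\rho_h^\pi$ and $\operatorname{Law}(x)\le C\mu_h$. By Lemma 4.2, every $M\in\mathcal V$ satisfies
$$\mathbb Ee_h^M(x)\le\big(C\,\mathbb E_{\mu_h}(e_h^M)^2\big)^{1/2}\le4\sqrt{C\Lambda/n}.$$
The same bound therefore holds for $u_h$. Moreover, $\mathbb E_{\rho_h^\pi}T_hf=\mathbb E_{\rho_{h+1}^\pi}V_{h+1}(s,0)$, and $V_H(s,0)\ge r_H(s,a)$. Take the infimum over couplings and sum over $h$. The inequality $4(\lambda+H)\le5B^2H$ finishes the proof. ∎

### B.4 Proof of Lemma 4.4

**Step 1: an intermediate process.** We define a process that follows the real execution until it *breaks*, and follows the model afterward. Before a break, it maintains a real state with $|s_h-y_h|\le b_h$, so that $|s_h-z_h|\le D_h$. This holds at $h=1$.

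At a step $h<H$ before a break or a stop, draw $(s_{h+1},\hat s_{h+1})$ from the coupling (9) of $T_h(s_h,a_h)$ and $\widehat T_h(x_h)$. Draw $Z_h$ independently, and put
$$\tilde s_{h+1}=\begin{cases}s_{h+1}&\text{if }|s_{h+1}-\hat s_{h+1}|\le\Delta_h,\\ \hat s_{h+1}&\text{otherwise.}\end{cases}$$
The process breaks if the second case occurs or if $|Z_h|>\zeta$. At steps after a break, draw $\tilde s_{h+1}=\hat s_{h+1}\sim\widehat T_h(x_h)$. In all cases, apply (4) with $\tilde s_{h+1}$ in place of $s_{h+1}$, and use the same rules for anchors and stopping. If there is no break, then $|s_{h+1}-y_{h+1}|\le\kappa_h\Delta_h\zeta=b_{h+1}$, as required.

Write $\widetilde{\mathbb E}$ for expectation under this process. At every transition before stopping, conditionally on the whole past,
$$\hat s_{h+1}\sim\widehat T_h(x_h)\qquad\text{and}\qquad|\tilde s_{h+1}-\hat s_{h+1}|\le\Delta_h.\tag{11}$$
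We construct a real execution of $\pi_p$ on the same space. It uses the draws $s_{h+1},Z_h$ up to and including the break, and continues separately afterward.

**Step 2: the return.** Define
$$X=\sum_h(r_h(x_h)-D_h),\qquad U=\sum_hu_h(x_h),\qquad F=\sum_he_h^\circ(x_h).$$
Before stopping, $V_h(y_h,b_h)=Q_h(x_h,D_h)$. By (2), (7) and (11),
$$V_h(y_h,b_h)\le r_h(x_h)-D_h-\lambda u_h(x_h)+\widetilde{\mathbb E}\big[V_{h+1}(y_{h+1},b_{h+1})\mid\text{past}\big],$$
where $V_{H+1}=0$. The value at a stop is zero, so telescoping gives $\widetilde{\mathbb E}X\ge\tilde\eta_p+\lambda\widetilde{\mathbb E}U$.

If no break occurs, the real return is at least $X$, because rewards are nonnegative and 1-Lipschitz. If a break occurs, the real return is at least $0\ge X-H$. By (9) and fact (iii), a break has probability at most $\widetilde{\mathbb E}F+1/n$. Thus
$$\eta(\pi_p)\ge\tilde\eta_p+\lambda\widetilde{\mathbb E}U-H\widetilde{\mathbb E}F-H/n.\tag{12}$$

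**Step 3: change of measure.** The quantities $b_h,x_h,\Delta_h$ and the decision to stop at step $h$ are functions of $y_1,\dots,y_h$. After a stop, set all later observations to zero. Since $e_H^M=0$, both $U$ and $F$ are functions of $(y_1,\dots,y_{H-1})$ with values in $[0,H]$. Let $\widetilde P$ and $\widehat P$ be the laws of this sequence in the intermediate process and in the model rollout.

The law of $y_1$ is the same in both. Fix $h\le H-2$, and condition on a history $y_1,\dots,y_h$ that has not stopped. Under $\widetilde P$, the law of $y_{h+1}$ is a mixture of the Gaussians $\mathcal N(\tilde s_{h+1},\kappa^2\Delta_h^2I)$. By (11), replacing $\tilde s_{h+1}$ by $\hat s_{h+1}$ in the same mixture gives its law under $\widehat P$.

If $\Delta_h=0$, these laws coincide. Otherwise, (11) and fact (ii) bound $I_\alpha$ between them, in either order, by $\exp(\alpha(\alpha-1)/(2\kappa^2))$. Choose $\alpha=1+2\ln n/\ln B$. Since $B\le n$, we have $\alpha\le3\ln n/\ln B$, and hence $\alpha H/\kappa^2\le\ln B$. For either ordering $(P,Q)$ of $\widetilde P$ and $\widehat P$,
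$$I_\alpha(P,Q)\le\exp\Big(\frac{\alpha(\alpha-1)H}{2\kappa^2}\Big)\le B^{(\alpha-1)/2}=n.$$
Markov's inequality gives $P(dP/dQ>B)\le B^{-(\alpha-1)}n=1/n$. Therefore $\mathbb E_Pf\le B\,\mathbb E_Qf+H/n$ for every $f$ with values in $[0,H]$. In particular,
$$\widetilde{\mathbb E}F\le B\ell_p(M^\circ)+H/n,\qquad\widetilde{\mathbb E}U\ge(\bar\ell_p-H/n)/B.$$
Substituting into (12), with $\lambda=B^2H$, proves the lemma. ∎

### B.5 Proof of Theorem 4.5

Work on the event of Lemma 4.2. Average Lemma 4.4 over $p_1,\dots,p_n$ and apply fact (iv):
$$\eta(\hat\pi)\ge\frac1n\sum_j\tilde\eta_{p_j}-BH^2\sqrt{\frac{\ln N}{2n}}-\frac{3BH^2}n.$$
We have $B\ge2$, $\ln N\le\Lambda/2$ and $\Lambda\ge1$ for $H\ge2$; the case $H=1$ has no transitions and is immediate. The two subtracted terms thus sum to at most $\frac74B^2H^2\sqrt{\Lambda/n}$. Apply Lemma 4.3 to each $\tilde\eta_{p_j}$. The resulting constant is $5+\frac74<7$, which leaves room for approximate maximizers. ∎

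### B.6 Proof of Corollary 4.6

Take $d_{\mathcal A}$ infinite between distinct actions, $B=2$, and $\epsilon=1/(n\sum_{h<H}J_h)$. The unit ball has an $(\epsilon/K')$-net of size $N\le(1+2K'/\epsilon)^m$. Coupling transitions through the same noise verifies Assumptions 3.1 and 3.2. By (1), $\ln\sum_hJ_h=O(H\log(KdHn))$, so $\ln N=O(mH\log(KK'dHn))$. In Theorem 4.5, the gaps vanish and the model error contributes $6/n$. ∎

### B.7 Proof of Theorem 5.1

We begin with a version of the fingerprinting argument of [16].

**Lemma B.1.** *Let $t\ge1$ and $9t\le2\sqrt k$. Let $\theta$ be uniform on $\{\pm k^{-1/2}\}^k$, and let $Y=8t\theta+Z$ with independent $Z\sim\mathcal N(0,I_k)$. For every measurable $a=a(Y)$,*
$$\mathbb P\big(|a-Y|\le\sqrt k/12\ \text{ and }\ \langle\theta,a\rangle<t+1\big)\le3e^{-t^2/2}.$$

*Proof.* By fact (iii), except with probability $2e^{-t^2/2}$, we have $\langle\theta,Y\rangle\ge7t$ and $|Y|\le\sqrt k+9t\le3\sqrt k$.

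Given $Y$, the coordinates of $\theta$ are independent, with means $k^{-1/2}\tanh(8tY_i/\sqrt k)$. Hence $|\mathbb E[\theta\mid Y]|\le8t|Y|/k$. Fix a value of $Y$ such that $|Y|\le3\sqrt k$ and $w=a-Y$ has $|w|\le\sqrt k/12$. Then $\mathbb E[\langle\theta,w\rangle\mid Y]\ge-2t$. The summand $\theta_iw_i$ ranges over an interval of length $2|w_i|/\sqrt k$, so Hoeffding's inequality gives
$$\mathbb P(\langle\theta,w\rangle<-3t\mid Y)\le e^{-72t^2}.$$
Outside these three exceptional events, $|a-Y|\le\sqrt k/12$ implies $\langle\theta,a\rangle\ge4t\ge t+1$. ∎

**Setup.** We take $\omega_2=K\varrho$ in part (a), and $\omega_2=\epsilon$ in part (b). Then $\Gamma$ equals $(Kg)^{H-2}\varrho$ or $(Kg)^{H-2}\epsilon/K$, respectively. If $\Gamma>1$, decrease $\varrho$ or $\epsilon$ until $\Gamma=1$; the resulting problem still meets the requirements of the theorem. We may thus assume $\Gamma\le1$, and it suffices to prove a regret of $\Gamma/4$.

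Since $Kg\ge1$ and $g\ge9$, all $\omega_h$ and $\tau_h$ are at most one. The rewards and the transitions (5) then satisfy Assumption 3.1 with $d_{\mathcal A}(a,a')=(1+1/K)|a-a'|$. The class has one model for each $\theta$, so $N\le2^{k(H-2)}$. Put $\beta=e^{-t^2/2}=1/(32nH)$. The *loss* of an episode is $H$ minus its total reward.

**The data hide $\theta$.** Draw the vectors $\theta_h$ independently and uniformly. The behavior policy makes $\phi=0$, plays $a_h=v_h/\tau_h$ for $2\le h<H$, and plays $a_H=0$. Its trajectories therefore have $v_h=\tau_hZ_h$ and $a_h=Z_h$ for $2\le h<H$. Each damage coordinate is nonzero with probability at most $\beta$. The expected loss of a logged trajectory is thus at most $H\beta\Gamma\le\Gamma/32$.

Let $\mathcal D_0$ be the dataset with all damage coordinates set to zero. It is independent of $\theta$, and it equals the actual dataset except with probability $nH\beta=1/32$. We first analyze the learner trained on $\mathcal D_0$.

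**Displacement persists.** For $2\le h<H$, call deployment step $h$ *displaced* if the coefficient of $\theta_h$ in (5) or (6) equals $\omega_h$. Condition on $\mathcal D_0$, the function $\phi$, all internal randomness of the learner and its policy, the vectors $\theta_2,\dots,\theta_{h-1}$, and the deployment history through $a_{h-1}$. These variables are jointly independent of $(\theta_h,Z_h)$. They determine $q_h$ and whether step $h$ is displaced.

If it is displaced, then $a_h$ is a function of $Y=v_h/\tau_h=8t\theta_h+Z_h$. Lemma B.1 applies because $g\ge9$. Since $\tau_h\sqrt k/12=g\omega_h$, one of the following holds, except with probability $3\beta$:

- $\langle\theta_h,a_h\rangle\ge t+1$. Then $q_{h+1}=\Gamma$, and the loss is at least $\Gamma$.
- $|v_h-\tau_ha_h|>g\omega_h$. If $h<H-1$, then step $h+1$ is displaced. If $h=H-1$, then the loss is at least $g\omega_{H-1}=\Gamma$.

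Let $p_*$ be the probability that step 2 is displaced for the learner trained on $\mathcal D_0$. Sum the exceptional probabilities, and account for the replacement of the dataset. For the actual learner, we obtain
$$\mathbb P(\text{loss}\ge\Gamma)\ge p_*-3H\beta-\tfrac1{32}\ge p_*-\tfrac18.\tag{13}$$

**Part (a).** Let $\phi(s,a)=\min\{1,|s|/\varrho\}$, which makes (6) $K$-Lipschitz. The class consists of the true dynamics for all values of $\theta$. Logged trajectories start at the origin with $a_1=0$. Deployment starts at a fixed state of norm $\varrho$. Thus $p_*=1$, and the learner's expected loss is at least $7\Gamma/8$.

The comparator plays $a_1=a_H=0$, and $a_h=Z_h$ otherwise. It can recover $Z_h$ from the history, because it may depend on $\theta$. Couple it to a logged trajectory using the same noises. The two trajectories have identical actions and identical damage. By induction, their states differ by at most $K^{h-1}\varrho$, which proves the claimed bound on the gap.

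For $j\le H-2$ we have $K^j\varrho\le g^{-j}\Gamma$. The comparator's expected loss is therefore at most
$$\sum_{j=1}^{H-2}K^j\varrho+\frac\Gamma{32}\le\frac\Gamma{g-1}+\frac\Gamma{32}\le\frac{5\Gamma}{32}.$$
The regret averaged over $\theta$ is at least $23\Gamma/32$, so some $\theta$ gives the claim.

**Part (b).** Let $\mu_0$ be uniform on $\{\pm\epsilon/K\}^k\times\{0\}$. Assign an independent uniform sign $\xi(s)$ to each of these points. Distinct points are at least $2\epsilon/K$ apart, so $\xi$ extends to a $(K/\epsilon)$-Lipschitz function on $\mathbb R^d$. Let
$$\phi(s,a)=\min\{1,|a^{(1)}-\xi(s)|\},$$
where $a^{(1)}$ is the first coordinate of $a$. Then (6) satisfies Assumption 3.1. The model class consists of the same dynamics with $\phi$ replaced by zero. It does not depend on $\xi$, and it satisfies Assumption 3.2. The behavior policy starts with $a_1=(\xi(s_1),0,\dots,0)$.

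With probability at least $1-n2^{-k}\ge15/16$, the initial state at deployment is absent from the data. Its sign is then independent of the learner's action. Every real number is at distance at least one from at least one of $\pm1$, so $p_*\ge15/32$. By (13), the learner's expected loss is at least $11\Gamma/32$, whereas that of the behavior policy is at most $\Gamma/32$. Some pair $(\theta,\xi)$ therefore gives regret at least $10\Gamma/32\ge\Gamma/4$. ∎

### B.8 Proof of Corollary 5.2

Put $R=K\sqrt{d/\ln n}$. Since $K\le1$, taking $C_H$ large ensures $g\ge9$ and $Kg\ge1$, and we have $Kg=\Theta_H(R)$. The problems in both parts of Theorem 5.1 belong to the family that defines $\mathfrak R$. The larger of their two lower bounds is at least $c_HA$.

For the upper bound, run NAPO with $B=n^{1/8}\ge2$ and $\delta=1/n$. Then $G=O_H(\sqrt{d/\ln n})$ and $\Lambda=O_H(d)$. Starting from $J_{H-1}=1$ and $L_{H-1}\le2$, recursion (1) gives
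$$\sum_{h<H}L_h=O_H(R^{H-2}),\qquad\sum_{h<H}J_h=O_H(R^{H-2}/K).$$
The statistical term of Theorem 4.5 is $O_H(\sqrt d\,n^{-1/4})$, and the failure event contributes at most $H/n$. Since regret never exceeds $H$, we may truncate the remaining term $O_H(R^{H-2}(\varrho+\epsilon/K))$ to $O_H(A)$. ∎
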